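# A SHORT CONVERGENCE PROOF FOR ITERATIVE REGULARIZATION OF VARIATIONAL INEQUALITIES OF THE SECOND KIND WITH PSEUDOMONOTONE OPERATORS

Claude

*Autonomous unpublished manuscript*

**Abstract** — The variational inequality

$$\langle A_0u,v-u\rangle+F_1(v)-F_1(u)\ge\langle f,v-u\rangle$$

is considered on a closed convex subset of a reflexive Banach space. The operator $A_0$ is pseudomonotone, coercive, potential and uniformly continuous on bounded sets, and $F_1$ is convex and lower semicontinuous. Badriev, Zadvornov and Ismagilov showed that, for summable regularization errors and a small iterative parameter, their semi-implicit method produces a bounded sequence whose weak limit points are solutions. We derive both assertions from one inequality, which compares the energy of the new iterate with a convex model. The proof uses no estimate of the distance between successive iterates. It needs no Lipschitz condition on the regularized functionals and weakens the restriction on the parameter.

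**2000 Mathematics Subject Classification:** 65J15; 65K10; 47J20; 49J40.

**Keywords:** variational inequality of the second kind, pseudomonotone operator, iterative regularization, duality operator, convex majorant.

## 1. Introduction

This paper concerns the iterative regularization method of Badriev, Zadvornov and Ismagilov [3] for variational inequalities of the second kind. The method was designed for problems of seepage and of soft shells. Each step freezes the operator at the current iterate, adds a duality operator and replaces the non-differentiable functional by a regularized one. The unregularized method was studied in [4], and extensions to other classes of operators are given in [14, 15].

The main result of [3] is its Theorem 2.1, which states that the iterates are bounded and that their weak limit points are solutions. Its proof is organized around the step length $\|u_{n+1}-u_n\|$. The step length is first bounded a priori, by means of a Lipschitz condition on the regularized functionals, to locate a ball containing the next iterate. It is then shown to tend to zero, with the help of an energy estimate and a lemma on numerical sequences. Finally, the residual of the variational inequality is estimated through the step length, again by the Lipschitz condition. Related analyses also control the step length: see Bredies [5] for convex problems in Banach spaces, and Azmi and Bernreuther [2] for weak-to-strong continuous gradients in Hilbert spaces.

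We show that all three estimates can be omitted. The new iterate almost minimizes a convex functional $Q_n$, which majorizes the energy $F$ on a ball. The relevant sublevel set of $Q_n$ is convex and misses the boundary of this ball, so it lies inside. This gives

$$F(u_{n+1})\le Q_n(v)+2c_n$$

for every admissible $v$, where $c_n$ is the regularization error. Taking $v=u_n$ yields boundedness. Taking $v$ near $u_n$ yields the inequality to which pseudomonotonicity is applied. The assumptions on the operator and the summability of the errors are those of [3]. The Lipschitz condition and the bound $\tau<1$ on the iterative parameter are no longer needed.

The devices used here have precedents. Minimization of a majorant is a standard principle; see Mairal [9]. Testing the majorant along a segment is a technique of Nesterov [10]. Convex models with a general error function, and their inexact minimization, are studied in finite dimensions by Ochs, Fadili and Brox [11]; see also Lyu [8] for summable errors. Keeping a descent step in a level set by connectedness is classical [13, Chapter 14]. The energy $F$ comes from [3], and the closing use of pseudomonotonicity is the usual one [3, 7]. Our contribution is to combine these devices into a proof of the full theorem that does not involve the step length.

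Section 2 contains this proof. For completeness, Section 3 proves the second convergence theorem of [3], on inversely strongly monotone operators in a Hilbert space. Section 4 specializes the results to the seepage problem.

## 2. The case of a Banach space

Let $V$ be a real reflexive Banach space, $M\subset V$ a nonempty closed convex set, and $f\in V^*$. Let $F_1:V\to\mathbb R$ be convex and weakly lower semicontinuous. The norms of $V$ and $V^*$ are both written $\|\cdot\|$.

The operator $A_0:V\to V^*$ is assumed to be bounded on bounded sets and pseudomonotone. The latter means that if $w_k\rightharpoonup w$ and $\limsup_k\langle A_0w_k,w_k-w\rangle\le0$, then

$$\langle A_0w,w-v\rangle\le\liminf_{k\to\infty}\langle A_0w_k,w_k-v\rangle\qquad\forall v\in V.\tag{1}$$

As in [3], we also assume coerciveness, a continuity condition and potentiality: for all $u,v\in V$,

$$\langle A_0u,u\rangle\ge\rho(\|u\|)\|u\|,\qquad\lim_{\xi\to+\infty}\rho(\xi)=+\infty,\tag{2}$$

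$$\|A_0u-A_0v\|\le\mu(\max\{\|u\|,\|v\|\})\,\Phi(\|u-v\|),\tag{3}$$

$$F_0(u+v)-F_0(u)=\int_0^1\langle A_0(u+tv),v\rangle\,dt,\quad\text{where }F_0(u)=\int_0^1\langle A_0(tu),u\rangle\,dt.\tag{4}$$

Here $\mu$ is nondecreasing, and $\Phi$ is continuous and increases strictly from $\Phi(0)=0$ to $+\infty$.

Put $G(v)=F_1(v)-\langle f,v\rangle$ and $F=F_0+G$. The problem is to find $u\in M$ such that

$$\langle A_0u,v-u\rangle+G(v)-G(u)\ge0\qquad\forall v\in M.\tag{5}$$

The energy $F$ is coercive and bounded below, by the following standard estimate. Since $G$ has a continuous affine minorant, $G(v)\ge-a(1+\|v\|)$ for some $a\ge0$. Choose $r>0$ with $\rho\ge a+1$ on $[r,+\infty)$, and let $b$ bound $\|A_0w\|$ for $\|w\|\le r$. Splitting the integral that defines $F_0(v)$ according to whether $t\|v\|\ge r$, we get $F_0(v)\ge(a+1)\|v\|-(a+1+b)r$. Hence $F(v)\ge\|v\|-\mathrm{const}$.

Let the regularized functionals $F_{\varepsilon_n}$ satisfy

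$$|F_{\varepsilon_n}(v)-F_1(v)|\le c_n\quad\forall v\in V,\qquad\sigma=\sum_{n=0}^{\infty}c_n<+\infty.\tag{6}$$

Let $J:V\to V^*$ be a duality operator for $\Phi$, so that $\|Jv\|=\Phi(\|v\|)$ and $\langle Jv,v\rangle=\Phi(\|v\|)\|v\|$. Given $u_0\in M$ and $\tau>0$, the method of [3] takes as $u_{n+1}\in M$, $n=0,1,\dots$, a solution of

$$\langle J(u_{n+1}-u_n),v-u_{n+1}\rangle+\tau\big(F_{\varepsilon_n}(v)-F_{\varepsilon_n}(u_{n+1})\big)\ge\tau\langle f-A_0u_n,v-u_{n+1}\rangle\quad\forall v\in M.\tag{7}$$

In [3], $V^*$ is uniformly convex and $F_{\varepsilon_n}$ is convex and Lipschitz continuous. In that case (7) is the optimality condition of a coercive convex minimization problem, and is therefore solvable. We use only the fact that (7) holds. Set

$$S_0=\{v\in M:\ F(v)\le F(u_0)+2\sigma\},\qquad R_0=\sup_{v\in S_0}\|v\|<+\infty.$$

**Theorem 2.1.** *Under the assumptions above, let $\tau>0$ satisfy*

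$$\tau\mu(R)\le1\quad\text{for some }R>R_0.\tag{8}$$

*Then every sequence $\{u_n\}\subset M$ satisfying (7) lies in $S_0$, and hence is bounded. Each of its weak limit points solves problem (5).*

*Proof.* Put $\Psi(r)=\tau^{-1}\int_0^r\Phi(s)\,ds$ and

$$Q_n(v)=F_0(u_n)+\langle A_0u_n,v-u_n\rangle+\Psi(\|v-u_n\|)+G(v).$$

The function $\Psi$ is convex and increasing, so $Q_n$ is convex. Also, $Q_n(u_n)=F(u_n)$.

*Two properties of $Q_n$.* For $x,y\in V$ we have the familiar inequality (cf. [1])

$$\tau^{-1}\langle Jx,y-x\rangle\le\Psi'(\|x\|)\,(\|y\|-\|x\|)\le\Psi(\|y\|)-\Psi(\|x\|).$$

Divide (7) by $\tau$, apply this inequality with $x=u_{n+1}-u_n$ and $y=v-u_n$, and use (6) to replace $F_{\varepsilon_n}$ by $F_1$. The result is

$$Q_n(u_{n+1})\le Q_n(v)+2c_n\qquad\forall v\in M.\tag{9}$$

Next, if $\|u_n\|,\|v\|\le R$ and $h=v-u_n$, then (4), (3) and (8) give

$$F_0(v)-F_0(u_n)-\langle A_0u_n,h\rangle\le\mu(R)\int_0^1\Phi(t\|h\|)\|h\|\,dt\le\Psi(\|h\|).$$

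In other words,

$$F(v)\le Q_n(v)\qquad\text{whenever }\|u_n\|,\|v\|\le R.\tag{10}$$

*Boundedness.* We show by induction that $F(u_n)\le F(u_0)+2\sum_{k<n}c_k$, which implies $u_n\in S_0$. This is trivial for $n=0$. Suppose it holds for some $n$, so that $\|u_n\|<R$. The convex set

$$K=\{v\in M:\ Q_n(v)\le F(u_n)+2c_n\}$$

contains $u_n$, and by (9) it contains $u_{n+1}$. It has no point of norm $R$, because by (10) such a point would belong to $S_0$. The segment from $u_n$ to $u_{n+1}$ therefore does not meet the sphere of radius $R$, and so $\|u_{n+1}\|<R$. Now (10) and (9) give

$$F(u_{n+1})\le Q_n(v)+2c_n\qquad\forall v\in M.\tag{11}$$

With $v=u_n$ this reads $F(u_{n+1})\le F(u_n)+2c_n$, which completes the induction.

*Limit points.* The numbers $\delta_n=F(u_n)-F(u_{n+1})+2c_n$ are nonnegative, and their partial sums are at most $F(u_0)-\inf F+2\sigma$. Thus $\delta_n\to0$. Fix $v\in M$ and $t\in(0,1]$, and put $D=R+\|v\|$. Inequality (11) at the point $u_n+t(v-u_n)$ and the convexity of $G$ yield

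$$\langle A_0u_n,u_n-v\rangle+G(u_n)-G(v)\le\frac{\delta_n}{t}+\frac{\Psi(tD)}{t}.$$

Let $n\to\infty$ and then $t\to0$. Since $\Psi(0)=\Psi'(0)=0$, we obtain

$$\limsup_{n\to\infty}\big[\langle A_0u_n,u_n-v\rangle+G(u_n)-G(v)\big]\le0\qquad\forall v\in M.\tag{12}$$

Now let $u_{n_k}\rightharpoonup u$. Then $u\in M$, and (12) together with the weak lower semicontinuity of $G$ gives

$$\limsup_{k\to\infty}\langle A_0u_{n_k},u_{n_k}-v\rangle\le G(v)-G(u)\qquad\forall v\in M.\tag{13}$$

The case $v=u$ of (13) is the premise of (1). Combining (1) with (13), we get $\langle A_0u,u-v\rangle\le G(v)-G(u)$ for all $v\in M$, which is (5). $\square$

**Remark 2.1.** Theorem 2.1 contains [3, Theorem 2.1]. There the regularized functionals have a common Lipschitz constant $\gamma^*>0$, and the parameter satisfies $\tau<\min\{1,1/\mu(R)\}$ for the particular radius

$$R=R_0+\Phi^{-1}\Big(\sup_{v\in S_0}\|A_0v-f\|+\gamma^*\Big).$$

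This radius exceeds $R_0$, so (8) holds. The sum defining $\sigma$ is printed in [3] as starting from $n=1$, although the process starts from $n=0$. As in the proof given there, we take it over all steps.

**Remark 2.2.** The process (7) enters the proof only through (9). The theorem therefore holds for every sequence in $M$ that minimizes the functionals $Q_n$ over $M$ with summable errors $2c_n$. These errors may come from regularization, from inexact solution of the auxiliary problems, or from both.

## 3. The case of a Hilbert space

Let now $V=V^*$ be a Hilbert space with inner product $(\cdot,\cdot)$. We keep the assumptions of Section 2 other than (8), and strengthen (3) to inverse strong monotonicity:

$$\|A_0u-A_0v\|^2\le d_0\,(A_0u-A_0v,u-v)\qquad\forall u,v\in V,\quad d_0>0.\tag{14}$$

Then (3) holds with $\mu\equiv d_0$ and $\Phi(\xi)=\xi$, and $J$ is the identity. The next statement is [3, Theorem 3.1] without the Lipschitz condition on $F_{\varepsilon_n}$. Its proof is the standard distance argument for forward-backward methods (cf. [3, 6]), with Opial's conclusion [12].

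**Theorem 3.1.** *Under these assumptions, let $0<\tau<2/d_0$. Then every sequence $\{u_n\}\subset M$ satisfying (7) converges weakly to a solution of problem (5).*

*Proof.* Problem (5) is solvable, by Theorem 2.1 applied to the process with $F_{\varepsilon_n}=F_1$ and parameter $1/d_0$. The steps of that process exist, since each minimizes a strongly convex lower semicontinuous functional over $M$.

For the given sequence put $h_n=u_{n+1}-u_n$. By (6) and (7),

$$(A_0u_n,u_{n+1}-v)+G(u_{n+1})-G(v)\le\tau^{-1}(h_n,v-u_{n+1})+2c_n\qquad\forall v\in M.\tag{15}$$

Let $v$ be a solution and put $z=A_0u_n-A_0v$. By (5) and (14), the left-hand side of (15) is at least

$$(z,u_{n+1}-v)\ge d_0^{-1}\|z\|^2-\|z\|\,\|h_n\|\ge-\frac{d_0}{4}\|h_n\|^2.$$

Since $2(h_n,v-u_{n+1})=\|u_n-v\|^2-\|u_{n+1}-v\|^2-\|h_n\|^2$, it follows that

$$\|u_{n+1}-v\|^2+\Big(1-\frac{\tau d_0}{2}\Big)\|h_n\|^2\le\|u_n-v\|^2+4\tau c_n.$$

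Thus $\|u_n-v\|^2+4\tau\sum_{k\ge n}c_k$ is nonincreasing. Consequently $\|u_n-v\|$ converges for every solution $v$, the sequence $\{u_n\}$ is bounded, and $h_n\to0$.

Because $\|A_0u_{n+1}-A_0u_n\|\le d_0\|h_n\|\to0$, inequality (15) implies (12). As in Section 2, every weak limit point is then a solution. If $v$ and $w$ are two weak limit points, the sequence

$$2(u_n,v-w)=\|u_n-w\|^2-\|u_n-v\|^2+\|v\|^2-\|w\|^2$$

converges. Hence $(v,v-w)=(w,v-w)$, that is, $v=w$. A bounded sequence in $V$ with a single weak limit point converges weakly to it. $\square$

## 4. Application to seepage problems with a limiting gradient

We take the model of [3, Section 4] with $p\ge2$. Let $\Omega\subset\mathbb R^m$ be a bounded Lipschitz domain whose boundary is divided into parts $\Gamma_0$ and $\Gamma_1$ of positive measure. Let $V$ consist of the functions in $W_p^1(\Omega)$ that vanish on $\Gamma_0$, and let $M$ consist of those $v\in V$ that are nonnegative on $\Gamma_1$. For $\beta\ge0$ and $\vartheta>0$, set

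$$\langle A_0u,v\rangle=\int_\Omega g_0(|\nabla u|^2)\,\nabla u\cdot\nabla v\,dx,\qquad F_1(v)=\vartheta\int_\Omega(|\nabla v|-\beta)^+\,dx.$$

Assume that $g_0$ satisfies the monotonicity and growth conditions [3, (29)–(32)]. As recorded in [3], the operator $A_0$ is then monotone, coercive and potential, and it satisfies (3) with $\Phi(\xi)=\xi$ and $\mu(\xi)=C(1+2\xi)^{p-2}$ for some $C>0$. Being monotone, bounded and continuous, it is pseudomonotone [7]. For $p=2$ it also satisfies (14).

The regularization of [3] replaces the jump of the seepage law at $\beta$ by a linear ramp:

$$F_\varepsilon(v)=\vartheta\int_\Omega\int_0^{|\nabla v|}\min\Big\{1,\frac{(\xi-\beta+\varepsilon)^+}{\varepsilon}\Big\}\,d\xi\,dx.$$

The region between the ramp and the jump is a triangle of area $\vartheta\varepsilon/2$. Hence (6) holds with $c_n=\frac12\vartheta\varepsilon_n\operatorname{mes}\Omega$ whenever $\sum_n\varepsilon_n<+\infty$.

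For such a sequence $\{\varepsilon_n\}$, the continuity of $\mu$ shows that Theorem 2.1 applies as soon as

$$0<\tau<C^{-1}(1+2R_0)^{2-p}.$$

This restriction involves only $C$, $p$ and the radius of the level set $S_0$. For $p=2$ and $0<\tau<2/d_0$, Theorem 3.1 gives weak convergence of the whole sequence.

## References

[1] E. Asplund, *Positivity of duality mappings*, Bull. Amer. Math. Soc., **73**(1967), pp. 200–203.

[2] B. Azmi and M. Bernreuther, *On the nonmonotone linesearch for a class of infinite-dimensional nonsmooth problems*, arXiv:2303.01878, 2023.

[3] I. B. Badriev, O. A. Zadvornov, and L. N. Ismagilov, *On iterative regularization methods for variational inequalities of the second kind with pseudomonotone operators*, Comput. Methods Appl. Math., **3**(2003), No. 2, pp. 223–234.

[4] I. B. Badriev, O. A. Zadvornov, and A. M. Saddeek, *Convergence analysis of iterative methods for some variational inequalities with pseudomonotone operators*, Differ. Equ., **37**(2001), No. 7, pp. 934–942.

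[5] K. Bredies, *A forward-backward splitting algorithm for the minimization of non-smooth convex functionals in Banach space*, Inverse Problems, **25**(2009), 015005; arXiv:0807.0778.

[6] P. L. Combettes and V. R. Wajs, *Signal recovery by proximal forward-backward splitting*, Multiscale Model. Simul., **4**(2005), No. 4, pp. 1168–1200.

[7] J. L. Lions, *Quelques Méthodes de Résolution des Problèmes aux Limites Non Linéaires*, Dunod, Paris, 1969.

[8] H. Lyu, *Convergence and complexity of block coordinate descent with diminishing radius for nonconvex optimization*, arXiv:2012.03503 (later versions, with Y. Li, under another title).

[9] J. Mairal, *Optimization with first-order surrogate functions*, in: *Proceedings of the 30th International Conference on Machine Learning*, 2013; arXiv:1305.3120.

[10] Yu. Nesterov, *Gradient methods for minimizing composite functions*, Math. Program., **140**(2013), No. 1, pp. 125–161.

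[11] P. Ochs, J. Fadili, and T. Brox, *Non-smooth non-convex Bregman minimization: unification and new algorithms*, J. Optim. Theory Appl., **181**(2019), pp. 244–278; arXiv:1707.02278.

[12] Z. Opial, *Weak convergence of the sequence of successive approximations for nonexpansive mappings*, Bull. Amer. Math. Soc., **73**(1967), pp. 591–597.

[13] J. M. Ortega and W. C. Rheinboldt, *Iterative Solution of Nonlinear Equations in Several Variables*, Academic Press, New York, 1970.

[14] A. M. Saddeek, *Generalized iterative process and associated regularization for J-pseudomonotone mixed variational inequalities*, Appl. Math. Comput., **213**(2009), pp. 8–17.

[15] A. M. Saddeek, *A modified two-layer iteration via a boundary point approach to generalized multivalued pseudomonotone mixed variational inequalities*, J. Inequal. Appl., **2017**(2017), Article 216.
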